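# Space-Time-Frequency Dimensionality of Nearly Transparent Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanlen and Abhayapala bounded the number of signals available to an antenna that fills a ball. For other shapes the current estimate is the shadow law, by which a region meeting a given fraction of the rays through the ball has that fraction of its dimensionality. We show that no constant multiple of this law is an upper bound for all shapes.

We use their scalar, time-periodic model with a fixed detection threshold. For every large electrical radius $R$ we construct a region that meets a fraction $O((\log\log R)^2/\log R)$ of the rays, yet has a fraction $1-o(1)$ of the ball's dimensionality. Conversely, no compact region exceeds the shadow law by more than a factor $O(\log R/\log\log R)$. The example is therefore optimal to within a factor $O(\log\log R)$.

## I. Introduction

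The number of independent signals that a region can receive limits spatial multiplexing and imaging [2], [3]. Hanlen and Abhayapala [1] estimated this number for a ball, a band $F_o\pm W$ and a time $T$, and concluded that it scales with surface area. Broadband counts for balls and other convex regions were developed further in [4], [5].

The antenna in [1] fills the ball. One expects a much better bound for an antenna that most rays miss. Gustafsson [6] gave an effective-area argument, with numerical evidence, that the dimensionality of a fixed shape is governed at high frequency by its mean shadow area. This law has been extended to pairs of regions [7] and to reflecting environments [8]. A bound in the sense of [1], however, must also cover shapes designed for the wavelength in use.

> *How far can the bound for a ball be lowered, if the antenna is known to intercept only a small fraction of the rays through that ball?*

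The answer, for large $R$ and a fixed threshold, has two parts.

1. Down to a fraction of order $(\log\log R)^2/\log R$, the leading term for the ball cannot be lowered at all.
2. If the fraction is $o(\log\log R/\log R)$, the dimensionality is a vanishing part of that of the ball.

As in [1], fields are scalar, and the antenna observes the field without disturbing it.

Section II fixes the model. Section III states the results in three and two dimensions. Section IV explains the mechanism and its antecedents, and Section V concludes. All proofs are in the appendix.

## II. Background

Following [1], we expand the field in a Fourier series on $[0,T]$. Let $0\le W\le F_o$, with $F_o>0$ and $(F_o\pm W)T$ integers. The wavenumbers are $k_j=2\pi j/(cT)$ for $(F_o-W)T\le j\le(F_o+W)T$.

**We choose the unit of length so that the largest wavenumber is 1.** The radius $R$ of the closed ball $B_R$ is then its electrical radius. The letter $C$ denotes absolute constants, which may change from line to line, and "large $R$" means larger than an absolute constant.

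A field with wavenumber $k$ and angular spectrum $g\in L^2(\mathbb S^2)$ is

$$E_kg(\mathbf r)=\int_{\mathbb S^2}g(\omega)e^{\mathrm ik\omega\cdot\mathbf r}\,d\omega .\tag{1}$$

For compact $\Omega\subset B_R$, let $N_\epsilon(\Omega,k)$ be the number of eigenvalues greater than $\epsilon$ of the quadratic form $g\mapsto\int_\Omega|E_kg|^2$. It counts the orthogonal unit-norm signals that deliver energy above $\epsilon$ to $\Omega$, and is the scalar counterpart of the radiation-mode count in [6]. The space-time-frequency dimensionality is

$$\mathcal D_\epsilon(\Omega)=\sum_jN_\epsilon(\Omega,k_j).\tag{2}$$

A large ball has about $(kR)^2$ modes at wavenumber $k$, as is classical (see [6]). Its dimensionality is therefore about

$$\mathcal D_0=\sum_j(k_jR)^2=(2WT+1)\Big(F_o^2+\frac{W^2}3+\frac W{3T}\Big)\Big(\frac{2\pi R}c\Big)^2.\tag{3}$$

For large $WT$ this is the leading term in [1], with $e$ replaced by 2.

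Measure oriented lines by direction and perpendicular offset. Those meeting $B_R$ have measure $4\pi^2R^2$. The *opacity* of $\Omega$ is the fraction of these that meet $\Omega$:

$$\operatorname{op}(\Omega)=\frac1{4\pi^2R^2}\int_{\mathbb S^2}|\Pi_\omega\Omega|\,d\omega ,\tag{4}$$

where $\Pi_\omega$ is orthogonal projection along $\omega$. For one polarization, the shadow law [6, eq. (23)] predicts

$$\mathcal D_\epsilon(\Omega)\approx\operatorname{op}(\Omega)\,\mathcal D_0 .\tag{5}$$

## III. Dimensionality: $\Omega\times2W\times T$

**Problem 1.** *How large can $\mathcal D_\epsilon(\Omega)$ be, given only the radius $R$ and the opacity of $\Omega\subset B_R$?*

Put $\sigma=(\log\log R)^2/\log R$.

**Theorem 1 (Full dimensionality at small opacity).** *For every large $R$ there is a region $\Omega\subset B_R$ with*

$$\operatorname{op}(\Omega)\le C\sigma$$

*such that, for all $0\le k\le1$ and $e^{-\sqrt R}\le\epsilon\le\log R$,*

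$$(kR)^2-C\sigma R^2\le N_\epsilon(\Omega,k)\le N_\epsilon(B_R,k)\le(kR)^2+C\sigma R^2.\tag{6}$$

*The region depends only on $R$. It is a finite union of rods with square cross-section of side $(\log R)^3$. For these thresholds and every $F_o,W,T$ as in Section II,*

$$(1-C\sigma)\mathcal D_0\le\mathcal D_\epsilon(\Omega)\le\mathcal D_\epsilon(B_R)\le(1+C\sigma)\mathcal D_0.\tag{7}$$

**Theorem 2 (A shadow bound for every shape).** *For large $R$, every compact $\Omega\subset B_R$, every $0\le k\le1$ and every $\epsilon>0$,*

$$N_\epsilon(\Omega,k)\le C\Big(1+\frac1\epsilon\Big)\frac{\log R}{\log\log R}\operatorname{op}(\Omega)\,R^2 .\tag{8}$$

*The same bound holds for $\mathcal D_\epsilon(\Omega)$, with $\mathcal D_0$ in place of $R^2$.*

The $k_j$ have mean at least $1/2$, so $\mathcal D_0\ge(2WT+1)R^2/4$. Both broadband statements therefore follow by summing the single-frequency ones.

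### A. Asymptotics

Fix $\epsilon>0$ and let $R\to\infty$. The two theorems give

$$\frac1C\,\frac{\log R}{(\log\log R)^2}\le\sup_\Omega\frac{\mathcal D_\epsilon(\Omega)}{\operatorname{op}(\Omega)\mathcal D_0}\le C\Big(1+\frac1\epsilon\Big)\frac{\log R}{\log\log R},\tag{9}$$

where the supremum is over compact subsets of $B_R$ with positive opacity.

They also locate the least opacity needed to retain any fixed fraction in $(0,1)$ of $\mathcal D_0$. Up to constants depending on that fraction and on $\epsilon$, it lies between $\log\log R/\log R$ and $(\log\log R)^2/\log R$.

### B. 2D space

In the plane, define $N_\epsilon$ using the unit circle in (1). Opacity is the fraction of the lines through the disc that meet $\Omega$.

**Theorem 3.** *The opacity bound of Theorem 1 and the estimates (6) and (8) hold in the plane under the same assumptions. Rods are replaced by squares, the main term $(kR)^2$ by $2kR$, and the other factors $R^2$ by $R$.*

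## IV. Discussion

### A. Why the example works

Informally, a sparse grating intercepts few rays, but it confuses each wave with its grating lobes. The confusion disappears if the waves reaching the grating come from a narrow range of angles.

We arrange many small gratings, each assigned such a range. Nearly every ray through the ball crosses a grating assigned to its direction, usually passing between the rods. Only a fraction $O(\sigma)$ of the rays cross *any* grating from an unassigned direction. These exceptional rays cross many gratings each.

Discarding the beams that follow exceptional rays costs a fraction $O(\sigma)$ of the dimension. It removes the grating lobes of all the gratings at once, and each remaining beam can then be read from one grating.

### B. Relation to earlier work

The geometry is a quantitative form of the sets of Nikodym [9] and Falconer [10], built from iterated Venetian blinds; see also [11], [12]. Each level of our construction is a variant of Keich's logarithmically efficient Kakeya set [13]. We need to run many levels without a geometric growth in redundant length, and a convexity argument provides this.

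Combining Kakeya sets with wave packets is Fefferman's idea [14]. Theorem 2 uses Frostman's construction and the second-moment method of Córdoba [15] and Mattila [16]. Applying that method separately in narrow caps gains the factor $\log\log R$.

The Mizohata–Takeuchi problem concerns the same quadratic form, with a weight in place of $\Omega$. It compares the largest eigenvalue, or Schatten norms, with line integrals of the weight. See Cairo's counterexample [17] and the orthonormal estimates in [18]. Here the comparison is between the number of eigenvalues above a threshold and the measure of the lines that meet the region.

### C. Scope

Our region varies with $R$, so Theorem 1 is consistent with (5) as a limit for a fixed shape. It shows that this limit is not uniform, even for regions whose parts are many wavelengths thick. Since $\sigma$ decays very slowly, the example is an obstruction to general bounds and is not a practical array design.

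We do not close the factor $\log\log R$ in (9). Nor do we decide whether the shadow law is a uniform lower bound for thick regions.

## V. Conclusion

In the scalar model of [1], a region that almost all rays miss can have asymptotically the whole dimensionality of its enclosing ball. At a fixed threshold, shadow area bounds the dimensionality of every compact region only after multiplication by $(\log R)^{1-o(1)}$.

## Appendix

### A. A planar screen

Write a line as $y=p+sx$, and put $\pi_s(x,y)=y-sx$. The invariant measure on lines is $(1+s^2)^{-3/2}dp\,ds$.

**Lemma 1.** *Let $I,m\ge1$ be integers, $\alpha=2^{-I}$ and $M=2^{9mI}$. There are at most $M$ vertical segments $\Sigma_\nu\subset[-1,1]\times[-2,2]$, with assigned slopes $s_\nu\in[-1,1]$, satisfying the following.*

*(a) Every line with $|p|,|s|\le1$ meets some $\Sigma_\nu$ with $|s-s_\nu|\le\alpha$.*

*(b) $\sum_\nu|\Sigma_\nu|\le6/\alpha$.*

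*(c) For $\delta>0$, the lines that pass within $\delta$ of some $\Sigma_\nu$ with $|s-s_\nu|>20\alpha$ have measure at most $C(I/m+M\delta)$.*

**Proof.** We maintain a partition of the square $\{(p,s)\}=[-1,1]^2$ into closed convex *tiles* with disjoint nonempty interiors. Each tile has a label $J=[s_J-a,s_J+a]$ containing all its slopes. It also has a *carrier* line with direction

$$\mathbf d(\tau)=(\tau/a,\;1+s_J\tau/a),\qquad|\tau|\le1/20 .$$

Note that

$$\pi_s\mathbf d(\tau)=1-\tau(s-s_J)/a.\tag{10}$$

Each line of the tile therefore meets the carrier in exactly one point, its *marker*. The markers fill a segment $\Sigma$, whose *height* is $h=|\pi_{s_J}\Sigma|$. When $\tau=0$ the segment is vertical and $h$ is its length.

*Moves.* Put $\Delta=1/(20m)$. A move changes $\tau$ to $\tau'=\tau\pm\Delta$ as follows. Bisect $\Sigma$, and divide the tile according to the half containing the marker. Passing above a given point is a linear condition on $(p,s)$, so both pieces are convex. Give each piece the carrier with direction $\mathbf d(\tau')$ through the midpoint $\mathbf q$ of its half.

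A marker slides along its own line from $\mathbf q+t\mathbf d(\tau)$ to $\mathbf q+t'\mathbf d(\tau')$. Here $|t|\le h/4$, and by (10),

$$t(1-\tau u)=t'(1-\tau'u),\qquad u=(s-s_J)/a\in[-1,1].$$

Thus $|t'-t|\le2\Delta|t|$. The new height $h'$ and the change in the marker's abscissa satisfy

$$h'\le(1+2\Delta)h/2,\qquad|t'\tau'-t\tau|/a\le\Delta h/a.\tag{11}$$

*Levels.* Begin with one tile, label $[-1,1]$ and carrier $x=0$. At level $i=0,\dots,I$ we have $a=2^{-i}$. Apply $4m$ successive moves to all tiles, taking $\tau$ from $0$ to $1/20$, then to $-1/20$, then back to $0$. Between levels, bisect every label and cut the tiles accordingly, keeping their vertical carriers.

The final segments are the $\Sigma_\nu$, and the $s_\nu$ are the centres of their labels. There are at most $2^{4m(I+1)+I}\le M$ of them, and (a) holds.

*Total height.* Let $H(J)$ be the total height with label $J$ at the start of its level $i$, and let $H_i=\sum_JH(J)$. During a level these totals grow by a factor at most $(1+2\Delta)^{4m}\le e^{2/5}<3/2$.

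Now consider a tile that is cut at slope $s_J$. If a point is a marker for both pieces, then by convexity it is the marker of a line of the tile with slope exactly $s_J$. The cut therefore increases the total height by at most the length of the tile's section at $s=s_J$. For the tiles of one label that are actually cut, these sections have disjoint interiors, so their lengths sum to at most 2.

There are $2^i$ labels, so $H_{i+1}\le\frac32H_i+2^{i+1}$. Since $H_0=2$, induction gives

$$H_i\le4\cdot2^i.\tag{12}$$

Including the growth during the last level proves (b).

*Drift.* Take a tile with parameters $h,a$ at any stage. Each later move multiplies heights by at most $0.55$. Cuts do not increase the height of a tile, and $1/a$ doubles at most once in four moves. By (11), the total future change in the abscissa of any of its markers is at most

$$\frac{\Delta h}a\sum_{j\ge0}0.55^j\,2^{1+j/4}\le\frac{6\Delta h}a.\tag{13}$$

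For the initial tile this is less than 1, which gives the stated bounding rectangle.

*Projections.* Fix a label $J$ and a slope $s$ with $|s-s_J|>20a$. At some stage of that level, $|\tau-a/(s-s_J)|\le\Delta$. By (10), every segment with label $J$ then has $|\pi_s\Sigma|\le\Delta h|s-s_J|/a$.

Sliding along a line with slope in $J$ changes $\pi_s$ by at most $2|s-s_J|$ times the change in abscissa. By (13), the union $F_J$ of the final segments descended from $J$ satisfies

$$|\pi_sF_J|\le C\,\frac{|s-s_J|}{am}\,H(J).\tag{14}$$

Suppose that $|s-s_\nu|>20\alpha$. Take the first level $i$ at which the ancestral label $J$ of $\Sigma_\nu$ has $|s-s_J|>20\cdot2^{-i}$. If $i\ge1$, then also $|s-s_J|\le41\cdot2^{-i}$.

Integrate (14) over these slopes and sum over $J$. By (12), each level $i\ge1$ contributes measure at most $C/m$. So does level 0, because $\int|s|(1+s^2)^{-3/2}ds<\infty$. Finally, thickening the segments by $\delta$ adds at most $2M\delta$ to each orthogonal projection. This proves (c). ∎

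### B. Proof of Theorem 1

1. *Place copies of the screen around the sphere, and replace them by gratings.*
2. *Select orthonormal beams that avoid the exceptional rays.*
3. *Recover the coefficient of each beam from one grating.*
4. *Count eigenvalues, and compare with the ball.*

Put

$$L=\log R,\quad w=L^3,\quad\ell=L^4,\quad D=R/L,\quad\rho=R^{2/3}.$$

Apply Lemma 1 with $I=\lceil5\log_2L\rceil$ and $m=\lfloor L/(100I)\rfloor$. Then

$$L^{-5}/2\le\alpha\le L^{-5},\qquad M\le R^{1/10},\qquad I/m\le C\sigma .$$

**Step 1: The region.** Cover the sphere of radius $R-10D$ by $O(L^2)$ axis-parallel cubes of side $D$ that meet it. A *frame* is one of the three cyclic orderings $(x,y,z)$ of the coordinates. For each cube and frame, take the *strips* $D\Sigma_\nu\times[-2D,2D]$, translated by the centre of the cube.

Suppose a line meets the cube and $|\omega_x|$ is the largest component of its direction. Relative to the centre, it crosses $x=0$ with $|y|,|z|\le D$, and both its slopes are at most 1 in modulus. By Lemma 1(a), it meets a strip with $|\omega_y/\omega_x-s_\nu|\le\alpha$.

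For a strip $S$ in the plane $x=x_S$, define the infinite grating

$$G_S=[x_S,x_S+w]\times\big([0,w]+\ell\mathbb Z\big)\times\mathbb R .$$

Keep the rods of $G_S$ that come within $\rho$ of $S$, and truncate them at distance $\rho$ beyond the ends of $S$ in the $z$ direction. Let $\Omega$ be the union of these rods over all strips. The rods of $S$ lie within $2\rho$ of $S$, so $\Omega\subset B_R$. Also, $\Omega$ contains every point of $G_S$ within $\rho$ of $S$.

Call a line *aligned* with $S$ if $|\omega_y/\omega_x-s_\nu|\le20\alpha$ in the frame of $S$. Call it *stray* if it passes within $10\rho$ of a strip with which it is not aligned.

Fix a cube and a frame. Line measure is $\cos\varphi\,d\varphi\,dt\,d\phi\,dq$. Here $(\phi,q)$ are the angle and offset of the line's projection to the $xy$-plane, $\varphi$ is its latitude, and $t$ is its remaining offset. For lines passing within $10\rho$ of these strips, $t$ is confined to an interval of length $8D$.

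By Lemma 1(c) with $\delta=10\rho/D$, this cube and frame contribute stray lines of measure at most $C\sigma D^2$. Hence

$$\text{all stray lines together have measure at most }C\sigma R^2.\tag{15}$$

By Lemma 1(b), the cube and frame contribute at most $C(D/\alpha+M\rho)/\ell\le CD/(\alpha\ell)$ rods. The lines that meet a given rod and are aligned with its strip have measure at most $C\alpha wD$. The non-stray lines meeting $\Omega$ therefore have measure at most $CL^2D^2w/\ell=CR^2/L$. With (15), this gives $\operatorname{op}(\Omega)\le C\sigma$.

**Step 2: Beams.** The lower bound in (6) is trivial for $k<1/L$, so assume $1/L\le k\le1$. Put $b=R^{-1/2}$.

Choose a smooth real window $\chi$ supported in $[-\frac12-\frac1L,\frac12+\frac1L]^2$, with $\sum_{j\in\mathbb Z^2}\chi(t-j)^2=1$ and with derivatives of order $n$ bounded by $C_nL^n$. A product of two smooth root-raised-cosine windows will do. The functions $\chi(t)e^{2\pi\mathrm ij\cdot t}$ are orthonormal.

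Divide $\mathbb S^2$ into six faces according to the component of largest modulus and its sign. On each face, use the frame in which that component is $\omega_x$, and the chart $\omega'=(\omega_y,\omega_z)$. Then $d\omega=d\omega'/|\omega_x|$.

Take the squares $Q$ of a grid of side $(1+2/L)b$ that lie inside the face, and let $\omega_Q$ be the direction at the centre of $Q$. For $\mathbf p\in\frac{2\pi}{kb}\mathbb Z^2$, define on that face the *beam*

$$\psi_{Q,\mathbf p}(\omega)=b^{-1}|\omega_x|^{1/2}\chi\Big(\frac{\omega'-\omega_Q'}b\Big)e^{-\mathrm ik\mathbf p\cdot\omega'} .$$

The beams are orthonormal in $L^2(\mathbb S^2)$. The *axis* of a beam is the line through $(0,\mathbf p)$ with direction $\omega_Q$.

For $\mathbf r=(x,\mathbf r')$, let $\mathbf u=\mathbf r'-\mathbf p-x\omega_Q'/\omega_{Q,x}$ be the offset from the axis. If $|x|\le R$, then for every $n$,

$$|E_k\psi(\mathbf r)|+|E_k(|\omega_x|\psi)(\mathbf r)|\le C_n\big(L^2\sqrt R/|\mathbf u|\big)^n.\tag{16}$$

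To see this, substitute $\omega'=\omega_Q'+bt$. Up to a constant the phase is $kb\,t\cdot\mathbf u+kxb^2\Phi(t)$, where $\Phi$ has bounded derivatives of every order. Since $|kxb^2|\le1$, integration by parts against the linear term gives (16).

The *cell* of a beam consists of the oriented lines with direction in $Q$ that cross $x=0$ in the square of side $2\pi/(kb)$ centred at $\mathbf p$. Line measure in these coordinates is $d\omega'\,d\mathbf p$, so each cell has measure $(1+2/L)^2(2\pi/k)^2$. For $|x|\le R$, the lines of a cell stay within $CL\sqrt R=o(\rho)$ of its axis.

Call $Q$ *resonant* if it contains a point at which $2\omega_y$ is within $50\alpha$ of $\frac{2\pi}{k\ell}\mathbb Z$. The resonant squares and the directions in no square have total measure $O(\alpha\ell+b)=O(1/L)$.

A beam is *good* if its square is not resonant, its axis meets $B_{R-10D}$, and its cell contains a non-stray line. The cells of good beams cover all non-stray lines that meet $B_{R-11D}$ and have direction in a non-resonant square. They contain only lines meeting $B_R$. By (15), the number $K$ of good beams satisfies

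$$(1-C\sigma)(kR)^2\le K\le R^2.\tag{17}$$

Let $V$ be their span.

For a strip $S$, let $\mathcal A_S$ be the set of directions within $21\alpha$ of the great circle $\omega_y=s_\nu\omega_x$, taken in the frame of $S$. *A good beam whose axis passes within $5\rho$ of $S$ is supported in $\mathcal A_S$.* Indeed, a non-stray line in its cell passes within $10\rho$ of $S$, so it is aligned with $S$. The directions in the cell differ by $O(b)=o(\alpha)$.

**Step 3: Reading one coefficient.** Fix a good beam $\psi$. By Step 1, its axis meets a strip $S$ of the same frame at some point $\mathbf r_0$. In particular, $\psi$ is supported in $\mathcal A_S$. Put

$$v=E_k(|\omega_x|\psi),\qquad\Lambda=(2\pi/k)^2w^2/\ell\ge L^2 .$$

We claim that every $f\in L^2(\mathbb S^2)$ supported in $\mathcal A_S$ satisfies

$$\int_{G_S}(E_kf)\,\bar v=\Lambda\langle f,\psi\rangle.\tag{18}$$

By (16), $v$ is integrable on $G_S$. It therefore suffices to prove that $\int_{G_S}e^{\mathrm ik\theta\cdot\mathbf r}\bar v\,d\mathbf r=\Lambda\overline{\psi(\theta)}$ for $\theta\in\mathcal A_S$.

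Expand the indicator of $[0,w]+\ell\mathbb Z$ as $\sum_ja_je^{2\pi\mathrm ijy/\ell}$, where $a_0=w/\ell$. Fourier inversion in $(y,z)$ shows that the integral equals

$$\Big(\frac{2\pi}k\Big)^2\sum_ja_j\,\overline{\psi(\omega^j)}\int_{x_S}^{x_S+w}e^{\mathrm ikx(\theta_x-\omega^j_x)}dx .$$

The sum is over those $j$ for which some $\omega^j\in\operatorname{supp}\psi$ has

$$\omega^j_z=\theta_z,\qquad\omega^j_y=\theta_y+2\pi j/(k\ell).$$

For such $j$, the vectors $(\theta_x,\theta_y)$ and $(\omega^j_x,\omega^j_y)$ have the same length, which is at least $1/\sqrt3$. Both lie within $21\alpha$ of one line through the origin. Hence $(\theta_x,\theta_y)$ is within $50\alpha$ of $\pm(\omega^j_x,\omega^j_y)$.

The minus sign would make the square of $\psi$ resonant. With the plus sign, $50\alpha<2\pi/\ell$ forces $j=0$, and then $\omega^j=\theta$. This proves (18). Taking $f=|\omega_x|\psi$ in it gives $\int_{G_S}|v|^2\le\Lambda$.

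Now let $g\in V$ have norm 1. Write $g=g_1+g_2$, where $g_1$ uses the beams whose axes pass within $5\rho$ of $S$. Then (18) applies to $g_1$, and $\langle g_1,\psi\rangle=\langle g,\psi\rangle$.

Let $U\subset\Omega$ be the part of $G_S$ within $\rho$ of $\mathbf r_0$. By (16) with $n$ large, and by (17),

$$\int_{G_S\setminus U}|v|\le R^{-10},\qquad\sup_U|E_kg_2|\le R^{-10}.$$

Also $|E_kg_1|,|v|\le\sqrt{4\pi}$ and $|U|\le CR^2$. Replacing $G_S$ by $U$, and then $g_1$ by $g$, therefore changes the left side of (18) by at most $1/R$. The Cauchy–Schwarz inequality gives

$$|\langle g,\psi\rangle|\le\Lambda^{-1/2}\|E_kg\|_{L^2(\Omega)}+1/R.\tag{19}$$

**Step 4: Counting.** Diagonalize the restriction of the form $\int_\Omega|E_kg|^2$ to $V$. Let $V_0$ be the span of the eigenvectors with eigenvalue at most $L$, and let $P_0$ be the orthogonal projection onto $V_0$. By (19), $\|P_0\psi\|\le2/\sqrt L$ for every good beam. Thus

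$$\dim V_0=\sum_{\psi\text{ good}}\|P_0\psi\|^2\le4K/L .$$

By the min–max principle, $N_\epsilon(\Omega,k)\ge(1-4/L)K$ for $\epsilon\le L$. With (17), this proves the first inequality in (6). The second follows from $\Omega\subset B_R$.

For the ball, the eigenvalues are $16\pi^2\int_0^Rj_n(kr)^2r^2dr$, with multiplicity $2n+1$. Put $\kappa=n+\frac12$. We use two standard inequalities [19, eqs. 10.14.4–5]:

$$|j_n(t)|\le\frac{t^n}{(2n+1)!!},\qquad|J_\kappa(t)|\le e^{-\kappa(\operatorname{artanh}q-q)}\le e^{-\kappa q^3/3}.$$

In the second, $0<t\le\kappa$ and $q=(1-t^2/\kappa^2)^{1/2}$.

If $\kappa\ge kR+R/L$ and $t\le kR$, then $q\ge L^{-1/2}$. Use the first inequality for $t\le1$, and the second with $j_n(t)=\sqrt{\pi/(2t)}\,J_\kappa(t)$ for $t>1$. The eigenvalue is then at most

$$CR^3\exp\big(-\tfrac23RL^{-5/2}\big)\le e^{-\sqrt R}.$$

Hence $N_\epsilon(B_R,k)\le(kR+R/L+1)^2$, which completes the proof of (6). ∎

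### C. Proof of Theorem 2

1. *For each narrow cap of directions, cover the dense part of $\Omega$ by long boxes.*
2. *Bound the dimensionality by the costs of these covers.*
3. *Bound each cost by a weighted shadow area, and sum over the caps.*

Put $L=\log R$ and $\beta=L^{-1/3}$. Partition $\mathbb S^2$ into the Voronoi cells $\Theta$ of a maximal $\beta$-separated set. For each $\Theta$, use coordinates $(x,\mathbf r')$ whose $x$-axis points to its centre. Then $|\omega'|\le\beta$ on $\Theta$.

**Step 1: Covers.** Use nested dyadic grids of boxes of size $(r/\beta)\times r\times r$, with widths $r=2^j\beta^{-2}$, $j\ge0$. Start with Lebesgue measure on $\Omega$ and go through the widths in increasing order. Whenever a box has mass greater than $r^2$, scale the measure on it down to mass $r^2$.

The process stops, since $\Omega$ has finite volume. It yields a density $0\le f\le1_\Omega$ that gives every box mass at most $r^2$. The maximal boxes $P$ that were scaled are disjoint and have mass exactly $r_P^2$. Outside them, $f=1_\Omega$. Therefore

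$$H_\Theta:=\int f=\sum_Pr_P^2+\Big|\Omega\setminus\bigcup_PP\Big|.$$

**Step 2: Dimensionality.** Put $e_{\mathbf r}(\omega)=e^{-\mathrm ik\omega\cdot\mathbf r}$. Let $V\subset L^2(\mathbb S^2)$ be finite-dimensional. The trace of our quadratic form on $V^\perp$ is $\int_\Omega\operatorname{dist}(e_{\mathbf r},V)^2d\mathbf r$. Hence

$$N_\epsilon(\Omega,k)\le\dim V+\frac1\epsilon\int_\Omega\operatorname{dist}(e_{\mathbf r},V)^2\,d\mathbf r.\tag{20}$$

Let $P$ have width $r$ and centre $\mathbf r_P$, and let $\mathbf r=\mathbf r_P+(x,\mathbf r')\in P$. On $\Theta$ we have $e_{\mathbf r}=e^{-\mathrm ikx}e_{\mathbf r_P}F(\omega'/\beta)$, where

$$F(t)=\exp\Big(-\mathrm ik\Big[\beta\,t\cdot\mathbf r'+x\Big(\sqrt{1-\beta^2(t_1^2+t_2^2)}-1\Big)\Big]\Big).$$

This function is holomorphic and bounded by $e^{C\beta r}$ for complex $|t_1|,|t_2|\le2$. By Cauchy's estimates, a Taylor polynomial of degree $O(\beta r)$ approximates it to within $e^{-\beta r}$ for $|t_1|,|t_2|\le1$.

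The functions $1_\Theta e_{\mathbf r}$, $\mathbf r\in P$, therefore lie within $e^{-\beta r}$ of a single space of dimension $O(\beta^2r^2)$. Since $\beta r\ge1/\beta$, we have $|P|=r^3/\beta\le(\beta r)^7$. The squared error integrated over $P$ is thus $O(1)$, and hence $O(\beta^2r^2)$.

For points outside the boxes, use $\|1_\Theta e_{\mathbf r}\|^2\le C\beta^2$. Let $V$ be the sum of the spaces over all $P$ and $\Theta$. Then (20) gives

$$N_\epsilon(\Omega,k)\le C\Big(1+\frac1\epsilon\Big)\beta^2\sum_\Theta H_\Theta.\tag{21}$$

**Step 3: Shadows.** Let $\vartheta_\Theta(\omega)=|\omega'|^{-2}$ where $|\omega'|\ge\beta$, and zero elsewhere. Summation over dyadic annuli, using the separation of the centres, gives

$$\int_{\mathbb S^2}\vartheta_\Theta\,d\omega\ge\frac{\log L}C,\qquad\beta^2\sum_\Theta\vartheta_\Theta(\omega)\le C\log L.\tag{22}$$

Let $Xf(\omega,\mathbf q)$ be the integral of $f$ along the line with direction $\omega$ and offset $\mathbf q$. By polar coordinates,

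$$\iint\vartheta_\Theta\,(Xf)^2\,d\mathbf q\,d\omega=2\int f(\mathbf r)\int_{|\mathbf v'|\ge\beta|\mathbf v|}\frac{f(\mathbf r+\mathbf v)}{|\mathbf v'|^2}\,d\mathbf v\,d\mathbf r .$$

In the inner integral, the range $|\mathbf v'|\le\beta^{-2}$ contributes at most $4\pi\beta^{-3}=4\pi L$, because $f\le1$. For each larger dyadic width $r$, the range $r/2<|\mathbf v'|\le r$ has $|v_x|\le r/\beta$. It is covered by $O(1)$ boxes of width $r$, so it contributes $O(1)$. There are $O(L)$ nonempty such ranges, and the whole expression is at most $CLH_\Theta$.

For each $\omega$, the function $Xf(\omega,\cdot)$ has integral $H_\Theta$ and vanishes outside $\Pi_\omega\Omega$. By the Cauchy–Schwarz inequality,

$$\Big(H_\Theta\int\vartheta_\Theta\,d\omega\Big)^2\le CLH_\Theta\int\vartheta_\Theta(\omega)\,|\Pi_\omega\Omega|\,d\omega .$$

Apply the first bound in (22), sum over $\Theta$, and apply the second. This gives

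$$\beta^2\sum_\Theta H_\Theta\le\frac{CL}{\log L}\int_{\mathbb S^2}|\Pi_\omega\Omega|\,d\omega .$$

With (4) and (21), this is (8). ∎

### D. Proof of Theorem 3

Delete the coordinate $z$ in Appendices B and C.

In Appendix B, the circle is covered by $O(L)$ squares, and there are two frames and four faces. Lemma 1 bounds the measure of the stray lines by $C\sigma R$ directly. The lines through the disc have measure $4\pi R$, and a cell has measure $(1+2/L)2\pi/k$. Thus $K\ge(1-C\sigma)2kR$. Identity (18) holds with $\Lambda=(2\pi/k)w^2/\ell\ge L^2$. The eigenvalues of the disc are $4\pi^2\int_0^RJ_n(kr)^2r\,dr$, $n\in\mathbb Z$, and the same Bessel inequality applies.

In Appendix C, use boxes of size $(r/\beta)\times r$ with mass limit $r$. Each needs a space of dimension $O(\beta r)$. Take $\vartheta_\Theta=|\omega'|^{-1}$ on $|\omega'|\ge\beta$. Then (21) and (22) hold with $\beta$ in place of $\beta^2$. The kernel in Step 3 becomes $|\mathbf v'|^{-1}$, and the inner integral is again $O(L)$. ∎

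## References

[1] L. W. Hanlen and T. D. Abhayapala, "Bounds on space-time-frequency dimensionality," *Proc. AusCTW*, 2007, pp. 144–149. arXiv:cs/0701055.

[2] O. M. Bucci and G. Franceschetti, "On the degrees of freedom of scattered fields," *IEEE Trans. Antennas Propag.*, vol. 37, 1989.

[3] R. A. Kennedy, P. Sadeghi, T. D. Abhayapala and H. M. Jones, "Intrinsic limits of dimensionality and richness in random multipath fields," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[4] M. Franceschetti, "On Landau's eigenvalue theorem and information cut-sets," arXiv:1405.1761.

[5] F. Bashar, S. M. A. Salehin and T. D. Abhayapala, "Band limited signals observed over finite spatial and temporal windows: an upper bound to signal degrees of freedom," arXiv:1405.2163.

[6] M. Gustafsson, "Degrees of freedom for radiating systems," arXiv:2404.08976.

[7] Y. Brick, F. P. Andriulli and M. Gustafsson, "Interpreting moment matrix blocks spectra using mutual shadow area," arXiv:2601.17965.

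[8] Y. Chen, S. Maci and M. Gustafsson, "Geometrical estimation of electromagnetic degrees of freedom in reflecting environments," arXiv:2611.27615.

[9] O. Nikodym, "Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles," *Fund. Math.*, vol. 10, 1927.

[10] K. J. Falconer, "Sets with prescribed projections and Nikodym sets," *Proc. London Math. Soc.*, vol. 53, 1986.

[11] A. Chang and M. Csörnyei, "The Kakeya needle problem and the existence of Besicovitch and Nikodym sets for rectifiable sets," arXiv:1609.01649.

[12] I. Altaf, "On the measure of neighborhoods of Kakeya and truncated Nikodym sets," arXiv:2611.30622.

[13] U. Keich, "On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$," *Bull. London Math. Soc.*, vol. 31, 1999.

[14] C. Fefferman, "The multiplier problem for the ball," *Ann. of Math.*, vol. 94, 1971.

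[15] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

[16] P. Mattila, "Orthogonal projections, Riesz capacities, and Minkowski content," *Indiana Univ. Math. J.*, vol. 39, 1990.

[17] H. Cairo, "A counterexample to the Mizohata–Takeuchi conjecture," arXiv:2502.06137.

[18] J. Bennett, N. Bez, S. Gutiérrez, S. Nakamura and I. Oliveira, "Mizohata–Takeuchi inequalities for orthonormal systems," arXiv:2506.03783.

[19] *NIST Digital Library of Mathematical Functions*, §10.14.
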